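\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\CG}{C_{\mathrm{GN}}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{The Capacity of the Finite-Memory Gaussian Noise\\ Optical Channel for Large Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the finite-memory Gaussian noise (GN) model of an optical fiber, the noise variance grows with the cube of the input power averaged over $2N+1$ symbols. We determine the limit of the capacity as $N\to\infty$, at every fixed power and for every bounded, symmetric, unimodal averaging window. The limit equals the GN formula, often called the nonlinear Shannon limit, if and only if the signal-to-noise ratio (SNR) is at least a critical value. This holds at all powers when the peak of the formula is at least 2 bits per symbol. For the rectangular window, the peak can be exceeded when the peak SNR is below $0.41$. Strictly above the critical value we find the capacity up to $o(1/N)$. The coefficient of $1/N$ is an explicit integral, obtained by optimizing the spectrum of the symbol energies.
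\end{abstract}

\section{Introduction}
Treating Kerr nonlinearity as Gaussian noise leads to the rate $\log(1+P/(\sigma^2+\eta P^3))$ for an optical fiber with launch power $P$. The peak of this and similar expressions \cite{splett,mitra} is known as the nonlinear Shannon limit. Its status has long been debated, since it is derived for independent inputs and a conventional receiver and comes without a converse \cite{scope}. The upper bound of \cite{kramer} for the discretized Schr\"odinger equation is the capacity of the linear channel, and so does not settle the matter.

Agrell, Alvarado, Durisi and Karlsson \cite{agrell} proposed a model in which the question can be posed for arbitrary codes. They replaced $P$ in the noise variance by the empirical power in a window of $2N+1$ symbols, and computed lower bounds on capacity. Shenoy and Sharma \cite{shenoy} obtained a closed-form lower bound from i.i.d.\ Gaussian inputs, which tends to the GN formula as $N$ grows. Their numerical work suggested that it is nearly tight. They left open what non-Gaussian or correlated inputs can gain, and asked for an upper bound. The closest published converses that we know of concern a channel whose noise variance is linear in the past input powers \cite{koch}. They address the slope of capacity at zero power and its boundedness at high power.

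A related line of work reduces nonlinear interference by correlating the symbol energies \cite{dar,select}. The variance of the windowed energy \cite{edi}, the spectrum of the intensity \cite{prasad} and temporal energy correlations \cite{megn} are used there to predict and improve performance. These works do not bound what the best input can achieve.

In this paper, we fix the power in the model of \cite{agrell} and let the memory grow. We allow tapered windows as well as the rectangular one. We find the limiting capacity, and show that a sharp SNR threshold decides whether it equals the GN formula. Strictly above the threshold, we prove matching upper and lower bounds to order $1/N$. For the link studied in \cite{agrell,shenoy}, at or above the optimal launch power, the capacity in bits is
\[
\log_2(1+\mathrm{SNR})-\frac{0.54\ldots}{2N+1}+o(1/N),
\]
while the bound of \cite{shenoy} has coefficient $1.43$ in place of $0.54$. Our results concern this model, and not the Schr\"odinger equation itself.

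We use the auxiliary channel lower bound \cite{arnold} and the duality upper bound \cite{lapmos}. Several ideas are borrowed from the statistical mechanics of weak long-range forces: a variational principle over profiles \cite{lp,gp}, a Gaussian correction to it \cite{lsb}, and the separation of typical from atypical regions \cite{presutti}. The main difficulty is that a converse accurate to $o(1/N)$ must cover codewords with arbitrary bursts of energy.

The paper is organized as follows. Section \ref{sec:pre} gives the model and Section \ref{sec:main} states three theorems. These are proved in Sections \ref{sec:p1}--\ref{sec:p3}. Section \ref{sec:num} evaluates them in examples, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
Logarithms are natural. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and $1$ also for an identity matrix. A \emph{profile} is a bounded, measurable, periodic function $p:\mathbb{R}\to[0,\infty)$, of any period. The mean of a periodic function is $\av{\cdot}$, and $*$ is convolution. The letter $c$ is a positive constant that may change from line to line. Asymptotic notation refers to $N\to\infty$, with the power, the noise parameters and the window fixed.

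\subsection{Channel Model}
A \emph{window} is a bounded even probability density $w$ that is nonincreasing on $[0,\infty)$ and vanishes outside $[-\frac12,\frac12]$. Let $L=2N+1$ and $w_k=\int_{(k-1/2)/L}^{(k+1/2)/L}w(t)\,dt$. The channel is
\begin{equation}\label{chan}
Y_i=X_i+Z_i\sqrt{\nu(S_i)},\qquad S_i=\sum_{|k|\le N}w_k|X_{i-k}|^2,\qquad \nu(s)=\sigma^2+\eta s^3 .
\end{equation}
Here $\sigma^2,\eta>0$, the $Z_i$ are i.i.d.\ $\mathcal{CN}(0,1)$, and inputs outside the codeword are zero. The rectangular window $w=\one_{[-1/2,1/2]}$ gives $w_k=1/L$, which is the model of \cite{agrell,shenoy}. Let $C_N(P)$ be the capacity when every codeword has average power at most $P$. We abbreviate $e_i=|X_i|^2$ and $\nu_i=\nu(S_i)$.

Since the weights decrease with $|k|$, they are a combination of intervals:
\begin{equation}\label{layer}
w_k=\sum_{m=0}^N a_m\one\{|k|\le m\},\qquad a_m\ge0,\qquad \sum_m a_m=O(1/L).
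\end{equation}
Likewise, $w$ is a mixture of centered rectangular densities. Let $\hat w(f)=\int w(t)\cos(2\pi ft)\,dt$ and $\mu=-\inf_f\hat w(f)$. Then $0\le\mu\le0.2172\ldots$, with the largest value attained by the rectangular window.

The function $s/\nu(s)$ is largest at $P^*=(\sigma^2/2\eta)^{1/3}$. Its value there is the peak SNR $\gamma^*$. Put $P_0=\min\{P,P^*\}$ and
\begin{equation}\label{par}
\gamma=\frac{P_0}{\nu(P_0)},\qquad \CG=\log(1+\gamma),\qquad \alpha=3\eta P_0^2,\qquad \omega=\alpha\gamma .
\end{equation}
Thus $\CG$ is the GN formula, held at its peak for $P\ge P^*$. The number $\omega\in(0,1]$ is three times the nonlinear share of the noise, and $\omega=1$ exactly when $P\ge P^*$. Note that $\alpha\le1/\gamma^*$.

\subsection{A Cyclic Version}
The \emph{cyclic channel} of length $n$ is \eqref{chan} with indices taken modulo $n$. We always take $L^3\le n\le L^4$. Let $\cI$ be the supremum of $I(X;Y)$ on this channel subject to $\E\|X\|^2\le nP$.

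\begin{lem}\label{cyc}
We have $\cI/(n+2N)\le C_N(P)\le\cI/(n-2N)$. Imposing also $\|X\|^2\le L^{10}$ lowers $\cI$ by at most $O(1)$.
\end{lem}
\begin{proof}
A random cyclic shift of the input cannot lower the mutual information, so we may assume that all symbols have equal mean energy. A cyclic prefix and suffix of $N$ symbols each turn $n+2N$ uses of \eqref{chan} into one use of the cyclic channel. The coding theorem for memoryless channels with a cost constraint gives the lower bound.

Given a code of length $m$, cover its outputs by consecutive segments of length $n'=n-2N$. There are between $m/n'$ and $m/n'+2$ segments. Each depends on $n$ inputs and has the law of part of the cyclic output for those inputs. Averaging over offsets shows that, for some offset, the mean energies of these input blocks sum to at most $mPn/n'$. The segments are independent given the input, and $\cI$ is concave in $P$. So the mutual information is at most $(m/n'+2)\cI$, and Fano's inequality gives the upper bound.

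The event $\|X\|^2>L^{10}$ has probability $\epsilon\le PL^{-6}$. Revealing whether it occurs costs at most $\log2$, and conditioning on its complement does not raise the mean energy. Conditioned on the event, the mean power is at most $P/\epsilon$. We have $\E[|Y_i|^{2/3}\mid X]\le c(1+e_i+S_i)$, the maximum entropy bound $h(Y_i)\le c+3\log\E|Y_i|^{2/3}$, and $\nu_i\ge\sigma^2$. Hence the event contributes at most $c\epsilon n\log(2+P/\epsilon)=o(1)$.
\end{proof}

On the cyclic channel $S=Ke$, where $K$ is a symmetric, doubly stochastic circulant matrix. Its eigenvalues are $\sum_kw_k\cos(2\pi kf/L)$, for $f\in(L/n)\mathbb{Z}\cap(-L/2,L/2]$. They differ from $\hat w(f)$ by $O(|f|/L)$, and are $O(1/(1+|f|))$ by \eqref{layer}. So for any $\mu'>\mu$ they eventually lie in $[-\mu',1]$. If $\Psi$ is continuous on this interval and $|\Psi(u)|\le cu^2$, dominated convergence gives
\begin{equation}\label{szego}
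\frac Ln\tr\Psi(K)\to\int_{\mathbb{R}}\Psi(\hat w(f))\,df .
\end{equation}

\section{Channel Capacity for Large Memory}\label{sec:main}
In all three theorems, the window and $\sigma^2,\eta,P>0$ are arbitrary and fixed. Let $R(p,s)=\log(1+p/\nu(s))$.

\begin{theo}\label{t1}
The limit $\lim_{N\to\infty}C_N(P)$ exists and equals
\begin{equation}\label{var}
C_\infty(P)=\sup\{\av{R(p,w*p)}:\ p\text{ a profile},\ \av{p}\le P\}.
\end{equation}
\end{theo}

The constant profile $P_0$ gives $C_\infty(P)\ge\CG$. The next theorem tells us when it is optimal.

\begin{theo}\label{t2}
There is a number $\gamma_c$, depending only on $w$ and $\omega$, such that $C_\infty(P)=\CG$ if $\gamma\ge\gamma_c$, and $C_\infty(P)>\CG$ if $\gamma<\gamma_c$. It satisfies
\begin{equation}\label{gc}
\frac{2\omega\mu(1-\mu+\mu\omega)}{1+\mu^2\omega(2-\omega)}\le\gamma_c\le3\omega .
\end{equation}
If $w$ is convex on $(0,\infty)$, as the triangular window is, then $\gamma_c=0$.
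\end{theo}

Since $\gamma/\omega\ge\gamma^*$, the GN formula is the limiting capacity at every power and for every window once $\gamma^*\ge3$. For the rectangular window and $P\ge P^*$, we get $0.414<\gamma_c\le3$.

To state the main theorem, put
\[
\theta=\frac{\gamma}{1+\gamma},\qquad b=1-\theta^2,\qquad \beta=(\alpha+\omega)(2-\alpha-\omega),
\]
\[
\tau_0(u)=\frac{\beta u^2}{(1+\alpha u)^2},\qquad \tau(u)=\min\{\tau_0(u),\ \theta^2/b\}.
\]

\begin{theo}\label{t3}
Suppose that $\gamma>\gamma_c$. This holds at every power if $\gamma^*>3$ or if $w$ is convex on $(0,\infty)$. Then
\begin{equation}\label{main}
C_N(P)=\CG+\frac{\kappa}{2N+1}+o(1/N),\qquad
\kappa=\frac12\int_{\mathbb{R}}\Big[b\,\tau(\hat w(f))-\log\big(1+\tau(\hat w(f))\big)\Big]df .
\end{equation}
\end{theo}

\subsection{The Optimal Energy Spectrum}
With $u=\hat w(f)$, the integrand in \eqref{main} equals
\[
\max_{\Phi\ge0}\ \big[\log x+1-x-\theta^2\beta u^2\Phi\big],\qquad x=b+\theta^2(1+\alpha u)^2\Phi ,
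\]
and the maximizer is
\begin{equation}\label{Phi}
\Phi(u)=\frac{(1+\tau(u))^{-1}-b}{\theta^2(1+\alpha u)^2}.
\end{equation}
One may read $\Phi$ as the spectral density of $e_i/P_0$ at $f/L$ cycles per symbol. An i.i.d.\ Gaussian input has $\Phi=1$. The term in $\beta$ is the effect of a fluctuating noise variance, and the other terms are a loss of output entropy. We will approach $\kappa$ with short spherical blocks whose energies form a Gaussian process with nearly this spectrum.

In the proofs we rescale $X$ and $Y$ so that $P_0=1$. Then
\begin{equation}\label{norm}
\gamma\nu(s)=1+\omega(s^3-1)/3,\qquad 1+\nu(1)=1/\theta,\qquad \nu'(1)=\alpha .
\end{equation}
Put $\lambda=\theta(1-\omega)\ge0$. Either $P=1$ or $\omega=1$, so $\lambda(P-1)=0$.

\section{Proof of Theorem \ref{t1}}\label{sec:p1}
We use two standard bounds. The auxiliary channel bound \cite{arnold} says that, for any channel density $\overline W$,
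\begin{equation}\label{aclb}
I(X;Y)\ge\E\log\frac{\overline W(Y|X)}{P_X\overline W(Y)} .
\end{equation}
Here $P_X\overline W$ is the output density of $\overline W$, and the expectation is under the true channel. The second is the duality bound \cite{lapmos}: $I(X;Y)\le\E D(P_{Y|X}\|Q_Y)$ for any law $Q_Y$. We need it in the following form.

\begin{lem}\label{dual}
Let $G$ be a discrete function of $X$ that determines positive numbers $v_1,\dots,v_n$. Put
\[
\xi_i=\frac{|Y_i|^2}{v_i}-1,\qquad D_i=\log\frac{v_i}{\nu_i}+\frac{e_i+\nu_i}{v_i}-1 .
\]
Let $\E_0$ denote expectation when the $1+\xi_i$ are i.i.d.\ exponential with mean $1$. For any function $\cF$ for which the expectations are finite,
\[
I(X;Y)\le H(G)+\E\sum_iD_i-\E\cF(\xi)+\log\E_0e^{\cF(\xi)} .
\]
\end{lem}
\begin{proof}
We have $I(X;Y)\le H(G)+I(X;Y|G)$. Given $G$, take for $Q_Y$ the law $\prod_i\mathcal{CN}(0,v_i)$ multiplied by $e^{\cF(\xi)}/\E_0e^{\cF(\xi)}$.
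\end{proof}

Fix $a\in(0,\frac14)$ with $w(2a)>0$. Divide time into \emph{cells} of length $\ell=\lfloor\sqrt L\rfloor$, and group them into \emph{frames} of length $\Lambda=\ell\lfloor aL/\ell\rfloor$. Take $n=\Lambda L^3$, and identify symbol $i$ with the interval $[i-\frac12,i+\frac12)$. Let $p(t)$ be the mean of $e$ over the cell containing $t$. Let $\cK$ be convolution with $L^{-1}w(\cdot/L)$, and let $s=\cK p$.

We call a frame \emph{described} if, on each of its cells, $v_i$ is the cell mean of $e_i+\nu_i$ rounded up to a multiple of $1/L$. If $\|X\|^2\le L^{10}$, the position of a described frame and its values $v_i$ can be specified in $O(\sqrt L\log L)$ nats.

\begin{lem}\label{disc}
Uniformly over inputs with $\|X\|^2\le L^{10}$, every described frame $F$ satisfies
\[
\sum_{i\in F}D_i\le\int_FR(p,s)\,dt+O(\sqrt L\log L).
\]
\end{lem}
\begin{proof}
On a cell $B$ with center $t_B$, both $S_i$ and $s(t)$ lie between the two numbers
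\[
S_B^{\pm}=L^{-1}\sum_ke_k\,w\big((|k-t_B|\mp2\ell)_+/L\big).
\]
We claim that
\begin{equation}\label{osc}
\sum_{B\subset F}\log\frac{1+S_B^+}{1+S_B^-}=O(\log L).
\end{equation}
Split the indices $k$ into those within $2\ell$ of $F$, those further right, and those further left. The logarithm in \eqref{osc} is at most the sum of the corresponding logarithms for the three parts.

The right part of $S_B^\pm$ has the form $g(t_B\pm2\ell)$, with $g$ nondecreasing and $0\le g\le cL^9$. Its sum telescopes to $O(\log L)$. The left part is symmetric. If the middle part has total energy $E$, it contributes at least $w(2a)E/L$ to each $S_B^-$. It contributes $O(E/L)$ to $\sum_B(S_B^+-S_B^-)$, because $w$ has bounded variation. Its sum is therefore $O(1)$, which proves \eqref{osc}.

For each $t\in B$, the cell mean of $D_i$ is at most
\[
\log\frac{p(t)+\nu(S_B^+)+1/L}{\nu(S_B^-)}\le R(p(t),s(t))+\log\frac{\nu(S_B^+)}{\nu(S_B^-)}+O(1/L).
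\]
Since $\log\nu(s)$ is a Lipschitz function of $\log(1+s)$, the lemma follows from \eqref{osc}.
\end{proof}

The function $C_\infty$ defined by \eqref{var} is finite and nondecreasing. It is concave, since long stretches of two profiles can be concatenated. Describe every frame, and apply Lemmas \ref{dual} and \ref{disc} with $\cF=0$. The profile $p(L\,\cdot)$ has mean $\|X\|^2/n$, so
\[
I(X;Y)\le n\E\,C_\infty(\|X\|^2/n)+o(n)\le nC_\infty(P)+o(n).
\]
By Lemma \ref{cyc}, $\limsup C_N(P)\le C_\infty(P)$.

For the reverse inequality, it suffices to consider continuous profiles $p$ with an integer period $m$. Indeed, any profile can be repeated many times, padded with zeros and smoothed, and $R$ is Lipschitz on bounded sets. Take $n=mL^3$ and independent $X_i\sim\mathcal{CN}(0,p(i/L))$. Then $\E\nu_i=\nu((w*p)(i/L))+o(1)$, uniformly in $i$. Apply \eqref{aclb} with independent additive Gaussian noises of variances $\E\nu_i$, as in \cite{shenoy}. This gives
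\[
I(X;Y)\ge\sum_i\log\Big(1+\frac{p(i/L)}{\E\nu_i}\Big)=n\av{R(p,w*p)}+o(n),
\]
and Lemma \ref{cyc} completes the proof. \hfill$\square$

\section{Proof of Theorem \ref{t2}}\label{sec:p2}
In this section $p$ is a profile and $s=w*p$. By continuity, we may take $p$ bounded away from zero. Define
\[
J(p,s)=R(p,s)-\CG-\theta(p-1)+\theta\omega(s-1).
\]
Expanding at $(1,1)$, and using \eqref{norm} and $\omega=\theta(\alpha+\omega)$, we find
\begin{equation}\label{taylor}
J(1+x,1+y)=-\frac{\theta^2}{2}\big[(x+\alpha y)^2+\beta y^2\big]+O(|x|^3+|y|^3).
\end{equation}
Since $\av s=\av p$, we have $\av J=\av R-\CG-\lambda\av{p-1}$.

We claim that $C_\infty(P)=\CG$ is equivalent to
\begin{equation}\label{J0}
\av{J(p,s)}\le0\quad\text{for all profiles }p .
\end{equation}
Sufficiency follows from $\lambda\ge0$ and $\lambda(P-1)=0$. Conversely, $C_\infty(P)=\CG$ forces $C_\infty(1)=\CG$. A supporting line of the concave function $C_\infty$ at $1$ then lies above $x\mapsto R(x,x)$ and touches it at $1$. Its slope is therefore $\lambda$, which gives \eqref{J0}.

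Let
\[
r=\frac{p}{1+\omega(s^3-1)/3},\qquad \phi_\theta(r)=\frac{\log(1+\theta(r-1))}{\theta}=\int_0^1\frac{(r-1)\,dx}{1+x\theta(r-1)} .
\]
Then
\begin{equation}\label{Jphi}
\av J=\theta\av{\phi_\theta(r)-(1-\omega)(p-1)} .
\end{equation}
For fixed $\omega$, the ratio $r$ does not depend on $\gamma$, and $\phi_\theta(r)$ is continuous and nonincreasing in $\theta$. So \eqref{J0} holds exactly when $\gamma\ge\gamma_c$, for some $\gamma_c\in[0,\infty]$.

\subsection{Location of the threshold}
Take $p=1+\epsilon\cos(2\pi ft)$ and let $\epsilon\to0$. By \eqref{taylor}, condition \eqref{J0} requires $(1+\alpha u)^2+\beta u^2\ge0$ on $[-\mu,1]$. At $u=-\mu$ this reads
\[
1+\mu^2\omega(2-\omega)\ge2\alpha\mu(1-\mu+\mu\omega).
\]
As $\alpha=\omega/\gamma$, this is the lower bound in \eqref{gc}.

For the upper bound, suppose that every profile $q$ bounded away from zero satisfies
\begin{equation}\label{star}
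\av{\log\Big(1+\frac{q}{\alpha\,w*q}\Big)}\le\log\Big(1+\frac1\alpha\Big).
\end{equation}
The tangent to $\nu$ at $1$ gives $\nu(s)\ge c_0+\alpha s$, where $c_0=(1-\omega)/\gamma\ge0$. Put $q=p+c_0/(1+\alpha)$, so that $p+c_0+\alpha s=q+\alpha\,w*q$. By \eqref{star},
\[
\av{\log(p+c_0+\alpha s)}\le\av{\log((1+\alpha)\,w*q)}=\av{\log(s+c_0+\alpha s)} .
\]
Hence $\av R\le\av{\log(1+s/(c_0+\alpha s))}$. The last function of $s$ is concave, with value $\CG$ and slope $\lambda$ at $1$. So \eqref{star} implies \eqref{J0}. The Appendix proves \eqref{star} for every window when $\alpha=1/3$, and for every $\alpha>0$ when $w$ is convex on $(0,\infty)$. This proves Theorem \ref{t2}. \hfill$\square$

\subsection{Stability above the threshold}
\begin{lem}\label{stab}
If $\gamma>\gamma_c$, there is $c>0$ such that every profile satisfies
\[
\av{J(p,s)}\le-c\av{\min\{1,(p-1)^2+(s-1)^2\}} .
\]
\end{lem}
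\begin{proof}
Let $\psi(r)=2(r-1)/(r+1)$. This function is increasing in $r$ and convex in $1/r$. It satisfies $\psi(1/r)=-\psi(r)$ and $\psi(r)\le r-1$. Put $\bar r=p/(1-\omega+\omega s)$. Jensen's inequality gives
\begin{equation}\label{psi}
\av{\psi(\bar r)}\le(1-\omega)\av{\psi(p)}+\omega\int w(t)\av{\psi\Big(\frac{p}{p(\cdot-t)}\Big)}dt\le(1-\omega)\av{p-1},
\end{equation}
because the terms at $t$ and $-t$ cancel.

Choose $\gamma'\in(\gamma_c,\gamma)$ and let $\theta'=\gamma'/(1+\gamma')$. The difference $\phi_{\theta'}-\phi_\theta$ is positive on $[0,\infty)\setminus\{1\}$. It has exact order $(r-1)^2$ near $1$ and $\log r$ at infinity. It thus dominates a multiple of $|\phi_{\theta'}-\psi|+\min\{1,(r-1)^2\}$. So for some $\epsilon\in(0,1)$,
\[
\phi_\theta(r)\le(1-\epsilon)\phi_{\theta'}(r)+\epsilon\psi(\bar r)-\epsilon\big[\min\{1,(r-1)^2\}+\psi(\bar r)-\psi(r)\big].
\]
We have $\bar r/r\ge1+\omega(s-1)^2/3$. Treating $r\in[\frac12,2]$ and its complement separately, we see that the bracket is at least $c\min\{1,(r-1)^2+(s-1)^2\}$. By the definition of $r$, it is then at least $c\min\{1,(p-1)^2+(s-1)^2\}$. Now take means, and use \eqref{Jphi}, \eqref{psi}, and \eqref{J0} at $\gamma'$.
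\end{proof}

\section{Proof of Theorem \ref{t3}}\label{sec:p3}
Applying Lemma \ref{stab} to small cosine perturbations shows that $(1+\alpha u)^2+\beta u^2>0$ on $[-\mu,1]$. If $\beta\le0$, it follows that $1+\alpha u$ has no zero there. If $\beta>0$, the same is true because $\alpha<2$. We can therefore fix $\cU=[-\mu',1]$, with $\mu<\mu'<1/3$, on which $1+\alpha u>0$ and $1+\tau_0>0$. In particular $\kappa$ is well defined. When $\beta>0$ we also have $\tau_0\le1$ on $\cU$, since $\beta\le1$ and $|u|\le1+\alpha u$.

By Lemma \ref{cyc}, it suffices to prove that $\cI=n\CG+(\kappa+o(1))n/L$ along suitable choices of $n$, one for each direction of the inequality.

\subsection{Lower bound}
Fix $\epsilon\in(0,1)$ and a large integer $M$. In this subsection only, cells have length $\ell=\lfloor L/M\rfloor$. There are $q=L^3$ cells, and $n=q\ell$. Constants in $O(\cdot)$ may depend on $\epsilon$ but not on $M$.

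Let $U$ be the $n\times q$ matrix whose columns are the cell indicators divided by $\sqrt\ell$. The matrix $\bar K=U^{\mathsf T}KU$ is symmetric and circulant, with spectrum in $\cU$. Let $\Phi_\epsilon$ be \eqref{Phi} with $\tau$ replaced by $(1-\epsilon)\tau$. It is continuous and strictly positive on $\cU$.

Draw $g\sim\mathcal N(0,\Phi_\epsilon(\bar K))$. For each cell $B$, let $\rho_B$ be $1+g_B/\sqrt\ell$ clipped to $[\frac12,\frac32]$. Given $g$, draw the blocks $X_B$ independently and uniformly from the spheres $\|X_B\|^2=\ell\rho_B$. Then $\E e_i=1$, and the $S_i$ are bounded. Clipping has exponentially small probability, and its effect is absorbed in the error terms below. The chain rule and conditional independence give
\begin{equation}\label{chain}
I(X;Y)\ge I(g;Y)+\sum_BI(X_B;Y_B|g).
\end{equation}

Let $\bar s_B=(\bar K\rho)_B$, which is the cell mean of $\E[S_i|g]$. For $i\in B$, in every fixed moment norm,
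\begin{equation}\label{fine}
S_i-\E[S_i|g]=O(\sqrt\ell/L),\qquad \E[S_i|g]-\bar s_B=O(\sqrt\ell/L).
\end{equation}
Both estimates follow from \eqref{layer}. In an interval sum of $e-\rho$, full cells contribute zero. A partial cell contributes $\ell\rho_B$ times a centered beta variable whose parameters sum to $\ell$, which is $O(\sqrt\ell)$. Shifting an interval by at most $\ell$ changes the sum of $\rho-1$ by at most $2\ell$ terms, each $O(\ell^{-1/2})$.

Let $\tilde\nu_B$ be the cell mean of $\E[\nu_i|g]$. Expand $\nu$ at $\bar s_B$. The linear term averages to zero, so \eqref{fine} gives $\tilde\nu_B=\nu(\bar s_B)+O(\ell/L^2)$ in mean.

\emph{Information in the directions.} Given $g$, apply \eqref{aclb} to one cell with white Gaussian noise of variance $\tilde\nu_B$. Put
\[
y=\frac{\|Y_B\|^2}{\ell(\rho_B+\tilde\nu_B)},\qquad \chi=\sqrt\ell\,(y-1).
\]
Let $f_1$ be the density of $\chi$ under the auxiliary channel, and $f_0$ its density under i.i.d.\ $\mathcal{CN}(0,\rho_B+\tilde\nu_B)$ outputs. Both output laws are rotation invariant, so
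\begin{equation}\label{shell}
I(X_B;Y_B|g)\ge\ell\,\E\log\Big(1+\frac{\rho_B}{\tilde\nu_B}\Big)-\E\log\frac{f_1(\chi)}{f_0(\chi)} .
\end{equation}

Under the true channel, $\chi$ has bounded moments by \eqref{fine}. So does $1/y$, since $\nu_i\ge\sigma^2$. Moreover $\Var(|Y_i|^2\mid X)=2e_i\nu_i+\nu_i^2$ and $\theta^2(2\nu(1)+\nu(1)^2)=b$. Hence $\E\chi^2\ge b-o(1)$.

Stirling's formula gives
\[
\log f_0(\chi)=-\tfrac12\log2\pi-\ell(y-1-\log y)-\log y+o(1),
\]
and $0\le\ell(y-1-\log y)\le\chi^2/y$. By uniform integrability, $\E\log f_0(\chi)=-\frac12\log2\pi-\frac12\E\chi^2+o(1)$.

Next, $f_1$ is the density of a normalized sum of $\ell$ i.i.d.\ centered noncentral chi-squared variables. Its characteristic function has modulus at most $(1+ct^2/\ell)^{-\ell/2}\le(1+ct^2/2)^{-1}$. Also $(\rho_B,\tilde\nu_B)\to(1,\nu(1))$ in probability. By Fourier inversion, $f_1$ is bounded and converges uniformly, in probability, to the $\mathcal N(0,b)$ density. Thus $\log f_1(\chi)+\frac12\log2\pi b+\chi^2/2b$ tends to zero in probability and is at most $c(1+\chi^2)$. Its mean is at most $o(1)$. Since $b<1$, we obtain
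\[
\E\log\frac{f_1(\chi)}{f_0(\chi)}\le-\tfrac12\log b-\tfrac12(b^{-1}-1)\E\chi^2+o(1)\le-\tfrac12(\log b+1-b)+o(1).
\]
Insert this in \eqref{shell}, and expand $R(\rho_B,\bar s_B)$ by \eqref{taylor}. The linear terms have mean zero, so
\begin{equation}\label{dirs}
\sum_BI(X_B;Y_B|g)\ge n\CG-\frac{\theta^2}2\tr\Big[\big((1+\alpha\bar K)^2+\beta\bar K^2\big)\Phi_\epsilon(\bar K)\Big]+\frac q2(\log b+1-b)-O(q/M^2)-o(q).
\end{equation}

\emph{Information in the energies.} Let $\hat g=U^{\mathsf T}(\theta|Y_i|^2-1)_i$ and $\bar H=\theta(1+\alpha\bar K)$. Write $\hat g=\bar Hg+n_1+n_2+n_3$, where
\[
n_1=\hat g-\E[\hat g|X],\qquad n_2=\theta\alpha U^{\mathsf T}(S-\E[S|g]).
\]
The vectors $g,n_1,n_2$ are uncorrelated. The covariance of $n_1$ is $b+o(1)$ times the identity, and $\E\|n_2\|^2=O(q/M^2)$ by \eqref{fine}. The remainder $n_3$ comes from clipping and from the terms of order $(S_i-1)^2$ in $\nu$. Hence $\E\|n_3\|^2=O(n/\ell^2)=o(q)$.

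Bound $h(g|\hat g)$ above by the cross entropy with the posterior of the Gaussian model $\hat g=\bar Hg+\mathcal N(0,b)$. The negative logarithm of this posterior is a constant plus a quadratic form of bounded operator norm. The second moments just computed therefore give
\begin{equation}\label{ener}
I(g;Y)\ge\tfrac12\tr\log\big(1+\bar H^2\Phi_\epsilon(\bar K)/b\big)-O(q/M^2)-o(q).
\end{equation}

\emph{Adding the two parts.} By \eqref{chain}, \eqref{dirs} and \eqref{ener},
\[
I(X;Y)\ge n\CG+\tr\Psi_\epsilon(\bar K)-O\big(n/(LM)\big)-o(n/L),
\]
where
\[
\Psi_\epsilon=\tfrac12\big[\log x+1-x-\tau_0(x-b)\big],\qquad x=\frac1{1+(1-\epsilon)\tau}.
\]
We have $\Psi_\epsilon(0)=0$ and $|\Psi_\epsilon(u)-\Psi_\epsilon(u')|\le c(|u|+|u'|)|u-u'|$ on $\cU$. By \eqref{layer}, the Frobenius norms satisfy $\|K\|_F^2=O(n/L)$ and $\|K-U\bar KU^{\mathsf T}\|_F^2=O(n\ell/L^2)$. The Euclidean distance between the ordered spectra of two symmetric matrices is at most their Frobenius distance \cite{hw}. So the Cauchy--Schwarz inequality gives
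\[
\tr\Psi_\epsilon(\bar K)=\tr\Psi_\epsilon(K)+O\big(n/(L\sqrt M)\big).
\]
Apply \eqref{szego}, let $M\to\infty$, and then let $\epsilon\to0$. The functions $\Psi_\epsilon$ are dominated by $cu^2$ and tend to $\frac12[b\tau-\log(1+\tau)]$, whether $\tau=\tau_0$ or $\tau=\theta^2/b$. This proves the lower bound.

\subsection{Upper bound}
We return to the cells and frames of Section \ref{sec:p1}, and assume $\|X\|^2\le L^{10}$. We will describe only the frames near large deviations of the power. Lemma \ref{stab} pays for this description. A quadratic choice of $\cF$ accounts for the small fluctuations elsewhere.

Let $Q$ be a polynomial approximating the continuous function $\tau(u)/u^2$ uniformly on $\cU$, strictly from below. Then for some $\zeta>0$,
\begin{equation}\label{slack}
(1+\alpha u)^2Q(u)\le\beta-\zeta\quad\text{on }\cU .
\end{equation}
We take the approximation close enough that $0\le u^2Q\le1$ if $\beta>0$, and $-1<u^2Q\le0$ if $\beta\le0$. Let $T=K^2Q(K)$. Its diagonal entries all equal $n^{-1}\tr T=O(1/L)$.

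After $Q$ we fix a small $\epsilon$, and then a much smaller $\delta$. Constants in $O(\cdot)$ may depend on $Q$ but not on $\epsilon$ or $\delta$. Terms $o(\cdot)$ may depend on all three, and are uniform in the input. Set
\[
\cF(\xi)=\begin{cases}-\frac12\xi^{\mathsf T}T\xi,&\beta>0,\\ -\frac12\xi^{\mathsf T}T\xi\cdot\one\{\|T\xi\|_\infty\le\epsilon\},&\beta\le0.\end{cases}
\]

\begin{lem}\label{part}
$\log\E_0e^{\cF(\xi)}\le-\frac12\tr\log(1+T)+O(\epsilon n/L)+o(n/L)$.
\end{lem}
\begin{proof}
Let $\beta>0$. Put $g=T^{1/2}V$, with $V$ standard Gaussian. The characteristic function of $\xi_i$ has modulus $(1+t^2)^{-1/2}$. Hence $\E_0e^{\cF}=\E_g\E_0e^{\mathrm ig^{\mathsf T}\xi}\le\mathcal Z(1)$, where
\[
\mathcal Z(x)=\E_g\exp\Big(-\tfrac12\sum_i\big[(1-x)g_i^2+x\log(1+g_i^2)\big]\Big),\qquad \mathcal Z(0)=\det(1+T)^{-1/2}.
\]
Let $\E_x$ denote expectation under the law of $V$ tilted by this integrand. Then $(\log\mathcal Z)'(x)\le\frac14\sum_i\E_xg_i^4$. The tilted density is even. Its negative logarithm has Hessian at least $7/8$, because $(\frac12\log(1+t^2))''\ge-1/8$ and $0\le T\le1$. The Brascamp--Lieb inequality \cite{bl} then gives $\Var_x\varphi\le\frac87\E_x\|\nabla\varphi\|^2$ for smooth $\varphi(V)$. Applying it to $g_i$ and then to $g_i^2$ yields $\E_xg_i^4=O(T_{ii}^2)$. So $\log\mathcal Z(1)\le\log\mathcal Z(0)+O(n/L^2)$.

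Now let $\beta\le0$ and $g\sim\mathcal N(0,-T)$. Then $\Pr(\|g\|_\infty\le\epsilon)\ge\frac12$ for large $N$. If $\|T\xi\|_\infty\le\epsilon$, a Gaussian change of mean gives
\[
\E_g\big[e^{g^{\mathsf T}\xi}\one\{\|g\|_\infty\le2\epsilon\}\big]=e^{\cF(\xi)}\Pr(\|g-T\xi\|_\infty\le2\epsilon)\ge\tfrac12e^{\cF(\xi)} .
\]
For $|t|\le2\epsilon$ we have $\E_0e^{t\xi_i}=e^{-t}/(1-t)\le e^{t^2/(2-4\epsilon)}$. Therefore
\[
\E_0e^{\cF}\le1+2\det\big(1+T/(1-2\epsilon)\big)^{-1/2}.
\]
The claim follows, since $|\tr T|=O(n/L)$ and the spectrum of $T$ stays away from $-1$.
\end{proof}

In Steps 1--3 the input is fixed.

\emph{Step 1: the described region.} For the frame $F_j$, let $\Delta_j=L^{-1}\int_{F_j}|p-1|$. Call the frame \emph{bad} if $\Delta_j>\delta$. Let $\Omega_k$ be the union of the frames at most $k$ frames away from a bad one, and let
\[
A_k=\sum_{F_j\subset\Omega_k}\min\{\Delta_j,\delta\}^2 .
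\]
Then $A_k\le(2k+1)A_0$. Fix an integer $k_0$ with $k_0\Lambda\ge4L$ for all large $N$. Since $A_k$ grows at most linearly, some $k\in\{k_0,3k_0,\dots\}$, bounded in terms of $\epsilon$ and $k_0$, satisfies $A_{k+k_0}\le(1+\epsilon)A_{k-k_0}$. For the first such $k$, put
\[
\Omega=\Omega_k,\qquad A=A_k,\qquad \Gamma=\Omega_{k+k_0}\setminus\Omega_{k-k_0}.
\]
The set $\Gamma$ contains all points within $4L$ of the boundary of $\Omega$. It has no bad frames, and
\begin{equation}\label{collar}
\sum_{F_j\subset\Gamma}\Delta_j^2\le\epsilon A .
\end{equation}
Call a quantity \emph{negligible} if its modulus is at most $(O(\epsilon)+o(1))LA$. The set $\Omega\cup\Gamma$ has at most $(2k+2k_0+1)A/\delta^2$ frames. So an error of $o(1)$ per symbol of $\Omega\cup\Gamma$ is negligible. If there are no bad frames, these sets are empty.

Describe the frames in $\Omega$, and set $v_i=1/\theta$ elsewhere. Let $G$ list the described frames and their values. Encoding the list frame by frame gives
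\begin{equation}\label{HG}
H(G)\le O(1)+o(L)\,\E A .
\end{equation}

Let $\Theta$ be any union of frames. At any point,
\begin{equation}\label{local}
|K((e-1)\one_\Theta)|\ \text{ and }\ |\cK((p-1)\one_\Theta)|\ \text{ are at most }\ c\sum_j\Delta_j+c\ell/L ,
\end{equation}
where the sum runs over the frames $F_j\subset\Theta$ within distance $L$ of the point. For $\cK$ this is immediate. For $K$ it follows from \eqref{layer}, since an interval contains at most two partial cells, and each contributes at most $\ell(|p-1|+1)$.

Let $\Gamma'$ be the set of points within $2L$ of the boundary of $\Omega$. The quantities in \eqref{local} are $O(\delta)$ on $\Gamma'\cup\Omega^c$. By \eqref{collar}, their squares have negligible sum or integral over $\Gamma'$. Put
\[
d=(e-1)\one_{\Omega^c},\qquad z=Kd .
\]
Then $\|z\|_\infty=O(\delta)$. Outside $\Gamma'$, we have $z_i=S_i-1$ on $\Omega^c$ and $z_i=0$ on $\Omega$.

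\emph{Step 2: the divergences.} We show that
\begin{equation}\label{s2}
\sum_iD_i\le n\CG+\lambda\sum_i(e_i-1)-\Big(\frac{\theta^2\beta}2-O(\delta)\Big)\|z\|^2-c_1LA+\text{negligible},
\end{equation}
with $c_1>0$ independent of $\epsilon$ and $\delta$. For $i\notin\Omega$, expansion in $S_i$ gives
\[
D_i=\CG+\theta(e_i-1)-\theta\omega(S_i-1)-\Big(\frac{\theta^2\beta}2+O(\delta)\Big)(S_i-1)^2 .
\]
The sum of $(S_i-1)^2$ over $\Omega^c$ differs negligibly from $\|z\|^2$. On $\Omega$, Lemma \ref{disc} gives
\[
\sum_{i\in\Omega}D_i\le\int_\Omega\big[\CG+\theta(p-1)-\theta\omega(s-1)+J(p,s)\big]dt+\text{negligible}.
\]

Consider the linear terms. We have $\int_\Omega p=\sum_\Omega e_i$. With $\varphi=\cK\one_\Omega$, symmetry gives
\[
\sum_{i\in\Omega}S_i-\int_\Omega s=\sum_ie_i\big[\varphi(i)-\text{mean of $\varphi$ on the cell of $i$}\big].
\]
The bracket is $O(\ell/L)$ and vanishes outside $\Gamma$, where the frame means of $e$ are bounded. So this difference is negligible. Since $\sum_iS_i=\sum_ie_i$, the linear terms add up to $\lambda\sum_i(e_i-1)$, with negligible error.

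It remains to bound $\int_\Omega J$. Let $\tilde p=1+(p-1)\one_\Omega$ and $\tilde s=\cK\tilde p$. Outside $\Gamma'$, the functions $J(p,s)\one_\Omega$ and $J(\tilde p,\tilde s)$ agree. The derivative $\partial_sJ$ is Lipschitz on $[0,\infty)\times[0,2]$ and vanishes at $(1,1)$. So on that set,
\[
|J(p,s)-J(p,1)|\le c\big(|p-1||s-1|+(s-1)^2\big).
\]
Apply this on $\Gamma'$ to both $(p,s)$ and $(\tilde p,\tilde s)$. By \eqref{local} and \eqref{collar}, the difference $\int_\Omega J(p,s)-\int J(\tilde p,\tilde s)$ is negligible. Lemma \ref{stab}, after rescaling time, gives
\[
\int J(\tilde p,\tilde s)\le-c\int\min\{1,(\tilde p-1)^2+(\tilde s-1)^2\}.
\]
At every point of a frame $F_j\subset\Omega$,
\[
w(2a)\Delta_j\le\cK|\tilde p-1|=\tilde s-1+2\cK(1-\tilde p)_+ .
\]
Hence $\min\{\Delta_j,\delta\}\le c\min\{1,|\tilde s-1|\}+c\,\cK\min\{1,|\tilde p-1|\}$ there. Square this and integrate over $\Omega$. As $\cK$ is a contraction in mean square, we get $\int J(\tilde p,\tilde s)\le-c_1LA$. This proves \eqref{s2}.

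\emph{Step 3: the quadratic form.} Let $m=\E[\xi|X]$. The $\xi_i$ are conditionally independent, with variances $(2e_i\nu_i+\nu_i^2)/v_i^2$. These have mean $b+O(\delta)$ on each frame outside $\Omega$. On a cell in $\Omega$ they have mean at most $\ell$, since $\sum(e_i+\nu_i)/v_i\le\ell$ there. Consequently,
\begin{equation}\label{s3a}
\E[\xi^{\mathsf T}T\xi|X]=m^{\mathsf T}Tm+b\tr T+O(\delta n/L)+\text{negligible}.
\end{equation}

On $\Omega^c$ we have $m_i=\theta(e_i-1+\nu_i-\nu(1))$. Thus
\[
m=\theta(d+\alpha z)+m\one_\Omega+r,
\]
where $r_i=O(z_i^2)$ outside $\Gamma'$ and $r_i=O(|z_i|+|S_i-1|)$ on $\Gamma'$. On a cell in $\Omega$ we have $\sum m_i=O(\ell/L)$ and $\sum|m_i|\le2\ell$. By \eqref{layer}, the entries of $K(m\one_\Omega)$ are $O(\ell/L)$, and they vanish outside $\Omega\cup\Gamma$. It follows that $\|Km\|_\infty=O(\delta)$ and
\[
Km=\theta(1+\alpha K)z+r',\qquad \|r'\|^2\le O(\delta^2)\|z\|^2+\text{negligible}.
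\]
Now $m^{\mathsf T}Tm=(Km)^{\mathsf T}Q(K)(Km)$. Use \eqref{slack} for the main term, and bound the cross term by $\frac12\theta^2\zeta\|z\|^2+c\|r'\|^2$. This gives
\begin{equation}\label{s3b}
m^{\mathsf T}Tm\le\big(\theta^2(\beta-\zeta/2)+O(\delta^2)\big)\|z\|^2+\text{negligible}.
\end{equation}

When $\beta\le0$ we must also remove the indicator in $\cF$. Each entry of $K(\xi-m)$ is a centered quadratic polynomial in Gaussian variables, with variance $O(\ell/L)$. Every fixed moment norm of such a polynomial is at most a constant times its standard deviation \cite[Ch.~5]{janson}. So $\|K\xi\|_\infty=O(\delta)$, except with probability smaller than any power of $1/L$. The operator $KQ(K)$ is bounded in the maximum norm, so on this event $\|T\xi\|_\infty\le\epsilon$ when $\delta$ is small. The second moment of $\xi^{\mathsf T}T\xi$ is at most a power of $L$. Hence, for either sign of $\beta$,
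\begin{equation}\label{s3c}
-\E[\cF(\xi)|X]=\tfrac12\E[\xi^{\mathsf T}T\xi|X]+o(1).
\end{equation}

\emph{Step 4: conclusion.} Insert Lemma \ref{part}, \eqref{HG} and \eqref{s2}--\eqref{s3c} in Lemma \ref{dual}. Since $\lambda\E\sum_i(e_i-1)\le0$,
\begin{align*}
I(X;Y)\le{}&n\CG+\tfrac12\tr\big[bT-\log(1+T)\big]+O(\epsilon n/L)+o(n/L)\\
&-\big(c_1-O(\epsilon)-o(1)\big)L\,\E A-\big(\theta^2\zeta/4-O(\delta)\big)\E\|z\|^2 .
\end{align*}
The second line is nonpositive for small $\epsilon,\delta$ and large $N$. Apply \eqref{szego}, let $\epsilon\to0$, and finally let $Q$ tend to $\tau(u)/u^2$. With Lemma \ref{cyc}, this gives $\limsup L(C_N(P)-\CG)\le\kappa$. Theorem \ref{t3} is proved. \hfill$\square$

\subsection{Variation of capacity with memory}
Assume $\gamma>\gamma_c$. The function $bx-\log(1+x)$ vanishes at $0$ and decreases on $(-1,\theta^2/b]$. So $\kappa$ has the sign of $-\beta$. If $\gamma^*>3$, then $\alpha+\omega<4/3$ and $\beta>0$. In that case capacity approaches the GN formula from below.

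For the rectangular window, the bound of \cite{shenoy} is the GN formula with $\eta$ replaced by $\eta(L+1)(L+2)/L^2$. It equals $\CG-\theta\omega/L+o(1/L)$. When $\beta>0$, we use $\log(1+x)\le x$, $\int\hat w^2=1$ and $(1-\alpha\mu)^2\ge1-\alpha/2$ to get
\[
\kappa\ge-\frac{\theta^2\beta}{2(1-\alpha\mu)^2}\ge-\theta\omega\,\frac{2-\alpha-\omega}{2-\alpha}>-\theta\omega .
\]
When $\beta\le0$ we have $\kappa\ge0$. So throughout the range of Theorem \ref{t3}, the gap between that bound and capacity is of exact order $1/N$.

\section{Numerical Results}\label{sec:num}
Take the rectangular window and the parameters of \cite{agrell,shenoy}, namely $\eta=7244\ \mathrm{W}^{-2}$ and $\sigma^2=4.1\times10^{-6}$ W. Then $P^*\approx0.657$ mW and $\gamma^*\approx106.8$, so Theorem \ref{t3} applies at every power. For $P\ge P^*$ we have $\CG\approx6.75$ bits. Numerical evaluation of \eqref{main} gives $\kappa\approx-0.54$ bit, while the coefficient of the bound of \cite{shenoy} is $-\theta\approx-1.43$ bits.

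As $\gamma^*\to\infty$ with $P\ge P^*$, the spectrum \eqref{Phi} tends to $1/(1+\hat w(f)^2)$. So our inputs halve the spectrum of the slowest energy fluctuations, relative to an i.i.d.\ Gaussian input.

To see how the GN formula fails for the rectangular window, let $P\ge2P^*$ and $0<x\le\frac12$. Take bursts of length $x$ and power $P^*/x$, separated by gaps of length $\frac12$. A window centered in a burst contains that burst and no other. So Theorem \ref{t1} gives
\[
C_\infty(P)\ge\frac{2x}{1+2x}\log\Big(1+\frac{\gamma^*}{x}\Big).
\]
For $\gamma^*=x=0.1$ this is $0.167$ bit, while $\CG\approx0.138$ bit. With $x=\sqrt{\gamma^*}$, the ratio of the two rates tends to $2$ as $\gamma^*\to0$.

\section{Conclusion}\label{sec:con}
At fixed power, the capacity of the finite-memory GN model tends to the GN formula exactly when $\gamma\ge\gamma_c$. When $\gamma>\gamma_c$, the best possible coding and shaping changes the rate by a bounded number of bits per window, and Theorem \ref{t3} gives that number. For the rectangular window we have bounded $\gamma_c$ but not computed it. The optimal profiles below the threshold, and the rate of convergence at and below it, remain to be found.

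\appendix[Proof of the Inequality \eqref{star}]
Let $q$ be a profile bounded away from zero. A triangular density has the form $k*k$, with $k$ a centered rectangular density. Jensen's inequality and symmetry give
\begin{equation}\label{tri}
\av{\frac{q}{k*k*q}}\le\av{q\cdot\Big(k*\frac1{k*q}\Big)}=1 .
\end{equation}
A window that is convex on $(0,\infty)$ is a mixture of triangular densities. Convexity of $1/x$ then gives $\av{q/(w*q)}\le1$, and concavity of the logarithm gives \eqref{star} for every $\alpha$.

Now let $\alpha=1/3$. The left side of \eqref{star} is convex in $w$. So it suffices to treat rectangular densities and, by scaling, $w=\one_{[-1/2,1/2]}$. Write $2w=w^{(1)}+w^{(2)}$, where $w^{(1)}=2-4|t|$ and $w^{(2)}=4|t|$ on $[-\frac12,\frac12]$. Both are even probability densities. Put $x_j=(w^{(j)}*q)/q$ and
\[
\varphi(x)=\int_x^1\frac{dy}{y+(y-1)^2/9}.
\]
The function $\varphi$ is convex on $[0,\infty)$, and $\varphi(1/x)=-\varphi(x)$. As in \eqref{psi}, this gives $\av{\varphi(x_2)}\le0$. By \eqref{tri}, $\av{1/x_1}\le1$. It therefore suffices to prove that
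\begin{equation}\label{point}
\frac83\log\frac{1+6/x}{4}\le\frac1{x_1}-1+\varphi(x_2),\qquad x=x_1+x_2,\quad x_1>0,\quad x_2\ge0 .
\end{equation}

Minimize the right side for fixed $x$. If $x\le1/3$, the minimizer has $x_2=0$. Otherwise it satisfies $x_1^2=x_2+(x_2-1)^2/9$. The minimum is zero at $x=2$, and its derivative in $x$ is $-1/x_1^2$. The left side is also zero at $x=2$, and has derivative $-16/(x(x+6))$. So we need only show that $E=16x_1^2-x(x+6)$ has the sign of $x-2$ at the minimizer.

If $x\le1/3$, then $E=x(15x-6)<0$. Otherwise write $x_1=1+y$ and $x_2=1+z$, with $y>-2/3$ and $z>-1$. The minimizer satisfies $18y+9y^2=9z+z^2$, so $y$, $z$ and $x-2$ have the same sign. This relation also gives
\[
E=4y+6y^2-z(1+2y)=y+(3y-z)(1+2y),\qquad (3y-z)(3y+z+9)=9y .
\]
Thus $3y-z$ has the sign of $y$. If $y\ge-1/2$, the second expression for $E$ has the sign of $y$. If $-2/3<y<-1/2$, both $4y+6y^2$ and $-z(1+2y)$ are negative, so $E<0$. This proves \eqref{point}. \hfill$\square$

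\end{document}
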